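# The Adaptive LASSO in Generalized Linear Models with Non-Gaussian Designs: Sharp Dimension Range and Oracle Property with Inconsistent Weights

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The adaptive LASSO with maximum likelihood weights has the oracle property when the number of covariates $p$ is fixed. We ask how large $p$ may be. The setting is a canonical generalized linear model, such as the normal, binomial or Poisson, with well-conditioned sub-Gaussian covariates and a coefficient vector of bounded norm. For a fixed sparse signal, the property holds for every such design when $p=o(n)$. This range is sharp: in each non-normal family considered, it can fail when $p/n$ tends to an arbitrarily small positive limit. If each covariate has a linear regression on the others, however, the property persists with $p$ proportional to $n$. It then suffices that the maximum likelihood estimator stays bounded and that the design stays nondegenerate after deletion of a small fraction of its rows. Consistency of the weights is not needed, and the signals may be weak and growing in number. For Gaussian covariates we obtain the critical tuning parameter to first order and show that our signal condition is necessary.

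**KEY WORDS:** Adaptive LASSO; Generalized linear models; Linear conditional mean; Oracle estimator; Proportional asymptotics; Variable selection.

## 1. Introduction

In a generalized linear model (GLM) with canonical link, the response $Y$, given covariates $X=(X_1,\dots,X_p)'$, has density

$$f(y;\theta)=\exp\{\theta y-b(\theta)\},\qquad \theta=\beta_0'X, \tag{1}$$

with respect to a fixed nondegenerate measure. A known dispersion parameter is absorbed by rescaling $Y$ and $b$. Often most entries of $\beta_0$ vanish. An estimator has the oracle property (Fan and Li, 2001) if it finds the zero entries and estimates the others as accurately as if the zeros had been given.

The adaptive LASSO (ALASSO) divides each term of the LASSO penalty (Tibshirani, 1996) by the size of a pilot estimate, ordinarily the maximum likelihood estimator (MLE). Zou (2006) and Lu and Zhang (2006) proved its oracle property for fixed $p$, using root-$n$ consistency of the pilot. Diverging dimension was treated by Zou and Zhang (2009) for linear models with $\log p/\log n$ tending to a limit below one, and by Cui, Chen and Yan (2017) for GLMs in a regime where the MLE is consistent.

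Results for $p>n$ concern other estimators, such as those started from a LASSO fit (Huang and Zhang, 2012; Fan, Xue and Zou, 2014). Closest in spirit to our work, Huang, Ma and Zhang (2008) observed that a pilot need only estimate a suitable proxy for $\beta_0$. They verified this for marginal regression in partially orthogonal linear models. Ghosh, Gupta and Ghosh (2026) study tolerance of poor pilots in least squares.

When $p/n$ has a positive limit, the logistic MLE is inconsistent and biased (Sur and Candès, 2019). For Gaussian covariates it equals a multiple of $\beta_0$ plus noise (Zhao, Sur and Candès, 2022), a fact that rests on rotational invariance. For non-Gaussian covariates, the Gaussian predictions can be wrong (Mai and Liao, 2024; Yaakoubi et al., 2026). It is therefore unclear whether the MLE supplies usable weights in this regime.

In this paper we answer that question for the unmodified estimator of Lu and Zhang, under conditions (A)–(C) of Section 2.

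1. For a fixed sparse signal, the oracle property holds for all designs if $p=o(n)$. In no non-normal family can this be relaxed to $p\le\kappa n$, however small $\kappa>0$ is.
2. If the covariates have linear conditional means, it holds with $p$ proportional to $n$ whenever $\sum_{\beta_{0j}\ne0}\beta_{0j}^{-2}=o(n/\log^2p)$. Neither normality nor independence of the covariates is required.
3. For arbitrary designs with strong signals and bounded weights on those signals, we give a necessary and sufficient condition for the property.
4. For Gaussian designs and sufficiently sparse models, the signal condition in item 2 is necessary, and we identify the critical penalty.

Section 2 introduces the estimator and the conditions. Section 3 contains the main theorems. Section 4 treats standard errors and tuning, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the appendices.

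## 2. Penalized Likelihood in Generalized Linear Models

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The dimension $p\ge2$, the law of $X$ and $\beta_0\neq0$ may depend on $n$. The log-likelihood and score are

$$l_n(\beta)=\sum_{i=1}^n\{y_i\beta'x_i-b(\beta'x_i)\},\qquad U(\beta)=\sum_{i=1}^nx_i\{y_i-\dot b(\beta'x_i)\}.$$

With $\tilde\beta$ the MLE and $\lambda>0$ nonrandom, the ALASSO estimator is

$$\hat\beta=\arg\min_\beta\Big\{-l_n(\beta)+\lambda\sum_{j=1}^p|\beta_j|/|\tilde\beta_j|\Big\}, \tag{2}$$

where $\hat\beta_j=0$ if $\tilde\beta_j=0$. Our $\lambda$ corresponds to $n\lambda_n$ in the theorems of Lu and Zhang.

We write $\|\cdot\|$ for the Euclidean or operator norm, and "w.h.p." for "with probability tending to one". The constants below do not depend on $n$.

**(A)** The function $b$ is finite on $\mathbb R$, and $|b^{(3)}|\le K\ddot b$.

**(B)** $\|\beta_0\|\le K$. For every unit vector $u$, $E(u'X)^2\ge1/K$ and $E\exp\{(u'X)^2/K\}\le2$.

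**(C)** There are $R_0,\delta,c_0>0$ such that w.h.p. the MLE exists, $\|\tilde\beta\|\le R_0$, and $\lambda_{\min}(\sum_{i\in J}x_ix_i')\ge c_0n$ for every index set $J$ with $|J|\ge(1-\delta)n$.

Condition (A) covers the normal and Poisson families and every family with bounded response. Condition (C) replaces consistency of the MLE by boundedness. To verify it, let $y_-<y_+$ be the possibly infinite endpoints of the support of $Y$, and put

$$\Gamma(y,\theta)=\max(\theta,0)1\{y<y_+\}+\max(-\theta,0)1\{y>y_-\},$$

$$\kappa^*(\gamma)=\inf_{t\in\mathbb R}E\,\Gamma(Y,tZ+G)^2.$$

Here $Z\sim N(0,1)$, $Y$ given $Z$ has density $f(\cdot\,;\gamma Z)$, and $G\sim N(0,1)$ is independent of both.

**Proposition 1.** *Assume (A) and (B).*

*(i) There is $\kappa_0>0$ such that (C) holds whenever $p\le\kappa_0n$. Both $\kappa_0$ and the constants in (C) depend only on $K$ and the family.*

*(ii) If $X\sim N(0,\Sigma)$, $\beta_0'\Sigma\beta_0\to\gamma^2$ and $p/n\to\kappa<\kappa^*(\gamma)$, then (C) holds.*

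For normal responses $\kappa^*=1$. For logistic, binomial and Poisson regression, $\kappa^*$ is the known boundary above which the MLE w.h.p. does not exist (Candès and Sur, 2020; Koriyama and Bellec, 2025). For finer versions of (i) in logistic regression, see Chardon, Lerasle and Mourtada (2024).

Some results use one further condition.

**(L)** For each $j$, $E(X_j\mid X_{-j})$ is a linear form in the remaining covariates $X_{-j}$.

This is a coordinatewise relative of the design condition of Li and Duan (1989). It holds for independent centered covariates, discrete or continuous, and for centered Gaussian or elliptical vectors. It also holds for laws invariant under coordinatewise sign changes, and for vectors made of independent blocks of these types.

## 3. Theoretical Properties of the ALASSO Estimator

Let $S$ and $\hat S$ be the supports of $\beta_0$ and $\hat\beta$, and let $d=|S|$. Let $\beta^o$ be the MLE restricted to $S$. Write $I=E\{\ddot b(\beta_0'X)XX'\}$ and $I_1=I_{SS}$, and define

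$$B_n=\sum_{j\in S}\beta_{0j}^{-2},\qquad \tilde\tau=\big(\operatorname{sign}(\beta_{0j})/|\tilde\beta_j|\big)_{j\in S}.$$

We say that the ALASSO *can be tuned to the oracle* if, for some nonrandom sequence $\lambda$,

$$P(\hat S=S)\to1\quad\text{and}\quad\sqrt n\,\|\hat\beta-\beta^o\|\to_p0. \tag{3}$$

**Theorem 1 (Weights).** *Assume (A)–(C).*

*(i) We have $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/n})$. There are nonrandom vectors $\bar\beta$ with $\|\tilde\beta-\bar\beta\|_\infty=o_p(n^{-1/5})$.*

*(ii) If (L) holds or the family is normal, then w.h.p.*

$$\tilde\beta_j=\alpha_j\beta_{0j}+\zeta_j\qquad(j=1,\dots,p),$$

*where $\alpha_j>0$ for $j\in S$, $\max_{j\in S}(\alpha_j+\alpha_j^{-1})=O_p(1)$, and $\max_j|\zeta_j|=O_p(\sqrt{\log p/n})$.*

Under (L), high dimension may thus rescale the nonzero coefficients, but it preserves their signs and the pattern of zeros up to the usual noise level.

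**Theorem 2 (Oracle Property).** *Assume (A)–(C), and let*

$$a_n=\begin{cases}\log p,&\text{if (L) holds or the family is normal},\\ \min\{\sqrt{p\log p},\ \sqrt p+n^{1/3}\},&\text{otherwise.}\end{cases}$$

*If $\lambda/a_n\to\infty$ and $\lambda^2B_n=O(n)$, then $\|\hat\beta-\beta_0\|=O_p(\sqrt{d/n})$, and the following hold.*

*(i) (Sparsity) W.h.p., $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta_0)$.*

*(ii) (Asymptotic normality) We have $\|\tilde\tau\|^2=O_p(B_n)$ and*

$$\sqrt n\,\|\hat\beta_S+\lambda(nI_1)^{-1}\tilde\tau-\beta_S^o\|\to_p0.$$

*For every nonrandom sequence of unit vectors $u\in\mathbb R^d$,*

$$\sqrt n\,u'I_1^{1/2}\{\hat\beta_S-\beta_{0S}+\lambda(nI_1)^{-1}\tilde\tau\}\to N(0,1)\quad\text{in distribution}.$$

*If in addition $\lambda^2B_n=o(n)$, then (3) holds. Hence the ALASSO can be tuned to the oracle whenever $a_n^2B_n=o(n)$.*

For a fixed model satisfying (A) and (B), the requirements become $\lambda\to\infty$ and $\lambda=O(\sqrt n)$, and $\tilde\tau\to_p(1/\beta_{0j})_{j\in S}$. This recovers Theorem 2 of Lu and Zhang, including its bias term.

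For fixed signals and arbitrary designs, $a_n^2B_n=o(n)$ is equivalent to $p=o(n)$. The Euclidean rate of the pilot alone would give only $p\log p=o(n)$. Under (L), the only restriction on the dimension is (C).

The next theorem describes what happens without (L).

**Theorem 3 (Arbitrary Designs).**

*(i) Assume (A)–(C), $B_n=O(1)$ and $\|\tilde\tau\|=O_p(1)$. The following are equivalent:*

- *(a) $\max_{j\notin S}|\tilde\beta_j|\to_p0$;*
- *(b) the ALASSO can be tuned to the oracle;*
- *(c) for some nonrandom $\lambda$, $P(\hat S=S)\to1$ and $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$.*

*(ii) Take any non-normal family satisfying (A), and choose $\theta_0\ne0$ with $b^{(3)}(\theta_0)\ne0$. With independent $D\sim\mathrm{Bernoulli}(1/2)$ and $Z_j\sim N(0,1)$, let*

$$X_1=D+(1-D)Z_1,\qquad X_2=D,\qquad X_j=DZ_j\ \ (j\ge3), \tag{4}$$

*and $\beta_0=(\theta_0,0,\dots,0)'$. There is $\kappa_1>0$ such that, whenever $p/n\to\kappa\in(0,\kappa_1]$, the assumptions of (i) hold but (a)–(c) fail.*

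In (4), the irrelevant covariates overfit only the group $D=1$ and bias its fitted intercept. The MLE attributes this bias to $X_2$, which then receives too small a penalty. The mechanism is the classical bias of GLM estimates (Cordeiro and McCullagh, 1991), which does not vanish when $p/n$ stays positive.

## 4. Variance Estimation and Parameter Tuning

### 4.1 Standard Errors

Under the conditions of Theorem 2, the proof of Lemma 3 below shows that

$$\hat I_1=n^{-1}\sum_i\ddot b(\hat\beta'x_i)x_{i\hat S}x_{i\hat S}'$$

is consistent for $I_1$ in operator norm. Replacing the true signs by the estimated ones recovers $\tilde\tau$ w.h.p. Hence $\hat\beta_{\hat S}+\lambda(n\hat I_1)^{-1}\tilde\tau$, with covariance estimate $(n\hat I_1)^{-1}$, gives asymptotically valid Wald intervals. The factors $\alpha_j$ need not be estimated.

### 4.2 Parameter Tuning

Let $X\sim N(0,\Sigma)$, $m=p-d$ and $\Omega=\operatorname{cov}(X_{S^c}\mid X_S)$. Put $v_j=\Omega_{jj}(\Omega^{-1})_{jj}$ and

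$$\nu=\frac{\tilde\beta_{S^c}'U_{S^c}(\beta^o)}m,\qquad \omega=\frac{\|\Omega^{1/2}\tilde\beta_{S^c}\|\,\|\Omega^{-1/2}U_{S^c}(\beta^o)\|}m.$$

Define the random level $\lambda^*$ by

$$\sum_{j\notin S}\exp\{-\lambda^*/(\nu+\omega\sqrt{v_j})\}=1. \tag{5}$$

**Theorem 4 (Sharpness).** *Assume (A)–(C), $X\sim N(0,\Sigma)$, $p\to\infty$, $d\le p/2$ and $d^2\log p=o(n)$.*

*(i) Both $\lambda^*/\log p$ and its reciprocal are $O_p(1)$. If $B_n\log p=o(n)$ and $\lambda^2B_n=O(n)$, then for every $\epsilon>0$,*

$$P\{\lambda\ge(1+\epsilon)\lambda^*,\ \hat S\ne S\}\to0,\qquad P\{\lambda\le(1-\epsilon)\lambda^*,\ \hat S=S\}\to0.$$

*(ii) The ALASSO can be tuned to the oracle if and only if $B_n\log^2p=o(n)$.*

## 5. Examples

**Example 1: Normal responses.** In Theorem 4, take unit error variance, $p/n\to\kappa<1$ and $v_j\equiv v$. Least squares theory gives $m\nu\sim\chi^2_m$. The squares of the two norms in $\omega$ are distributed as $\chi_m^2/\chi^2_{n-p+1}$ and $\chi^2_{n-d}\chi^2_m$. Therefore

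$$\lambda^*=\big\{1+\sqrt{v/(1-\kappa)}+o_p(1)\big\}\log p.$$

The familiar constant 2 appears only for $v=1$ and $\kappa=0$.

**Example 2: Binary or count responses with discrete covariates.** Let the $X_j$ be independent centered genotype counts, with allele frequencies bounded away from 0 and 1. Sur and Candès (2019) examined such designs by simulation. Conditions (B) and (L) hold for any fixed sparse signal. In logistic or Poisson regression with $p\le\kappa_0n$, the choice $\lambda=\log^2n$ then gives (3).

## 6. Discussion

Under (A)–(C), maximum likelihood weights work for every design with a fixed sparse signal as long as $p=o(n)$. In proportional dimension they continue to work under (L), and outside the normal family they can fail without it.

Our conditions (A) and (B) are stronger than those needed for fixed $p$. We have verified (C) up to the existence boundary only for Gaussian covariates, and for $p\le\kappa_0n$ otherwise. The necessity of the logarithmic factors is also proved only for Gaussian covariates. The negative results concern estimator (2) with nonrandom $\lambda$; they do not apply to other pilots. Tuning by BIC or GCV is not analyzed here.

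## References

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* **18**, 1848–1869.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* **48**, 27–42.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. *Journal of the Royal Statistical Society, Series B* **53**, 629–643.

Cui, Y., Chen, X. and Yan, L. (2017). Adaptive Lasso for generalized linear models with a diverging number of parameters. *Communications in Statistics – Theory and Methods* **46**.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* **110**, 14557–14562.

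Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics* **42**, 819–849.

Ghosh, S., Gupta, S. and Ghosh, S. (2026). L-PASSO: adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.

Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statistica Sinica* **18**, 1603–1618.

Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research* **13**, 1839–1864.

Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. *Proceedings of ICML*, PMLR **267**.

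Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics* **17**, 1009–1052.

Lu, W. and Zhang, H. H. (2006). Variable selection via penalized likelihood with adaptive penalty. Institute of Statistics Mimeo Series No. 2594, North Carolina State University.

Mai, X. and Liao, Z. (2024). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. arXiv:2202.08832.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* **116**, 14516–14525.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proceedings of COLT*, PMLR **40**.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* **58**, 267–288.

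Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173–202.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

Yaakoubi, C., Louart, C., Tiomoko, M. and Liao, Z. (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

Zhao, Q., Sur, P. and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* **28**, 1835–1861.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.

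Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a diverging number of parameters. *Annals of Statistics* **37**, 1733–1751.

## Appendix A: *Proofs of Theorems 1–4*

We use several known devices:

- deletion of one observation or one covariate (El Karoui et al., 2013; Sur and Candès, 2019);
- perturbation of an optimal value to locate its optimizer, as in Montanari and Saeed (2022);
- the primal–dual witness construction (Wainwright, 2009);
- in Theorem 4 only, rotational invariance (Zhao et al., 2022).

The main new step is Step 4 in the proof of Theorem 1, where monotonicity of residuals takes the place of rotational invariance.

### Preliminaries

Positive constants $c,C$ depend only on the family and the constants in (A)–(C). The design matrix is $\mathbb X$. Condition (C) forces $p\le n$.

Call a collection of random variables *moment-bounded* if, for each $q<\infty$, their $L_q$ norms are bounded uniformly in $n$ and all indices. Finite products, averages and conditional expectations preserve this property. Integrating (A) gives

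$$\ddot b(\theta+t)\le e^{K|t|}\ddot b(\theta),\qquad \ddot b(\theta)\le C\{1+|\dot b(\theta)|\}. \tag{A.1}$$

By (B), the values of $b,\dot b,\ddot b$ at $\beta'X+u$ are moment-bounded for bounded nonrandom $\beta$ and any $|u|\le1$. So is $Y$: given $\theta$, the moment generating function of $Y-\dot b(\theta)$ at $\pm\{1+\ddot b(\theta)\}^{-1/2}$ is at most $\exp(e^K/2)$. The eigenvalues of $I$ lie in $[c,C]$; for the lower bound, restrict to $|\beta_0'X|\le C$.

We use the nonnegative loss

$$\rho(y,\theta)=\sup_t\{ty-b(t)\}-\theta y+b(\theta),\qquad L(\beta)=\sum_i\rho(y_i,\beta'x_i).$$

Since $\rho(\cdot,\theta)$ is the Cramér transform of $f(\cdot\,;\theta)$, Chernoff's bound gives $P\{\rho(Y,\beta_0'X)>x\}\le2e^{-x}$. Thus $\rho(Y,\beta'X+u)$ is moment-bounded as well.

Two maximal inequalities are used repeatedly.

**(P1)** A centered sum of $n$ independent moment-bounded variables has $L_q$ norm $O(\sqrt n)$, by the Marcinkiewicz–Zygmund inequality. Hence any $O(n^2)$ such averages are uniformly within $o_p(1)$ of their means.

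**(P2)** For $k\le k_n$, let $A_{1k},\dots,A_{nk}$ be independent and centered given a $\sigma$-field $\mathcal F_k$. Put $V_k=\sum_i\{A_{ik}^2+E(A_{ik}^2\mid\mathcal F_k)\}$. If $\max_kV_k=O_p(n)$, then

$$\max_k\Big|\sum_iA_{ik}\Big|=O_p\big(\sqrt{n\log(2k_n)}\big).$$

Indeed, $e^{x-x^2/2}\le1+x+x^2/2$ gives $E\exp(t\sum_iA_{ik}-t^2V_k/2)\le1$, as in Bercu and Touati (2008). Hence $P(|\sum_iA_{ik}|\ge x,\ V_k\le v)\le2e^{-x^2/(2v)}$, and a union bound finishes the proof.

Let $\mathcal E$ be the event on which the assertions of (C) hold, $\|\mathbb X\|\le C\sqrt n$, and $L(0)\le Cn$. By (P1) and the norm bound for matrices with independent sub-Gaussian rows (Vershynin, 2018, Section 4.6), $P(\mathcal E)\to1$. Let $L^-$ be $L$ without its first term.

On $\mathcal E$, if $\|\beta\|\le R$, at most $\delta n/2$ of the values $|\beta'x_i|$ exceed a constant depending on $R$. Therefore

$$\lambda_{\min}\{\nabla^2L(\beta)\}\ge\lambda_{\min}\{\nabla^2L^-(\beta)\}\ge c_Rn\qquad(\|\beta\|\le R). \tag{A.2}$$

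Taking $R=R_0+1$ and using convexity gives $L(\beta)\ge cn\|\beta-\tilde\beta\|$ whenever $\|\beta-\tilde\beta\|\ge1$. We can thus fix $R>K+1$ such that, on $\mathcal E$, the set $\{L\le L(0)\}$ lies in the interior of $\mathcal B=\{\|\beta\|\le R\}$.

From now on, likelihood fits in the full model and in coordinate submodels are computed over $\mathcal B$. On $\mathcal E$ they equal the unconstrained fits. We also use the following standard fact: if a function is $cn$-strongly convex on a convex set, the distance from any point of the set to the minimizer is at most the norm of the gradient at that point divided by $cn$.

**Lemma 1.** *Let $W_i$ be i.i.d., $\mathcal K$ compact and $v$ nonrandom. Let $g\ge0$ be continuous in $\beta$, with $\{g(\beta,W_1):\beta\in\mathcal K\}$ moment-bounded. For*

$$F=\min_{\beta\in\mathcal K}\Big\{n^{-1}\sum_ig(\beta,W_i)+v'\beta\Big\},$$

*the variable $\sqrt n(F-EF)$ is moment-bounded.*

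*Proof.* Omit term $i$, obtaining a minimum $F_i$ and a minimizer $\beta_i$ that are independent of $W_i$. Then $0\le F-F_i\le g(\beta_i,W_i)/n$. The $i$th Doob martingale difference of $F$ equals that of $F-F_i$, so it has $L_q$ norm $O(1/n)$. Apply Burkholder's inequality. ∎

**Lemma 2.** *Let $\mathcal K$ consist of the vectors in $\mathcal B$ supported on a fixed set $J$. Let $\beta^-$ minimize $L^-$ over $\mathcal K$, and put $\mu^-=\dot b(x_1'\beta^-)$. For real $y$, let $\beta_y$ minimize $L^-(\beta)+b(x_1'\beta)-yx_1'\beta$ over $\mathcal K$. Put $\eta(y)=x_1'\beta_y$ and $\psi(y)=y-\dot b\{\eta(y)\}$.*

*(a) The function $\psi$ is nondecreasing, and $\dot b\{\eta(y)\}$ lies between $y$ and $\mu^-$. Consequently the fitted means and residuals of the fit over $\mathcal K$ are moment-bounded.*

*(b) If $L^-$ satisfies (A.2), $\|x_{1J}\|^2\le Mn$ and $|\mu^-|\le M$, then all difference quotients of $\psi$ on $[-M,M]$ are at least some $c_M>0$.*

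*Proof.* Strict convexity of $b$ makes $\eta(y)$ unique. Let $\Delta$ denote increments between two values of $y$, with $\Delta y>0$. Adding the two first-order variational inequalities gives

$$\Delta\psi\,\Delta\eta\ge(\Delta\nabla L^-)'\Delta\beta\ge0.$$

Also $\Delta y=\Delta\psi+\Delta\dot b(\eta)$, so $\Delta\psi$ and $\Delta\eta$ are both nonnegative. At $y=\mu^-$ the vector $\beta^-$ is a minimizer, so $\psi(\mu^-)=0$. Since $\beta^-$ is bounded and independent of $x_1$, the variable $\mu^-$ is moment-bounded. This proves (a).

In (b), the display gives $\Delta\psi\,\Delta\eta\ge cn\|\Delta\beta\|^2\ge(c/M)(\Delta\eta)^2$. By (a) and (A.1), $\Delta\dot b(\eta)\le C(1+M)\Delta\eta$. Hence $\Delta y\le C_M\Delta\psi$. ∎

### Proof of Theorem 1

**Part (i).** On $\mathcal E$, $\|\tilde\beta-\beta_0\|\le C\|U(\beta_0)\|/n$, and $E\|U(\beta_0)\|^2\le Cnp$. This gives the rate.

Next put $F_j(t)=\min_{\mathcal B}\{L(\beta)/n-t\beta_j\}$. By (A.2), on $\mathcal E$,

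$$0\le F_j(0)-F_j(t)-t\tilde\beta_j\le Ct^2.$$

Take $t=n^{-1/4}$ and $\bar\beta_j=E\{F_j(0)-F_j(t)\}/t$. Lemma 1 and a union bound give $\|\tilde\beta-\bar\beta\|_\infty=O_p(n^{-1/4+1/q})$ for every $q$.

**Part (ii).** For the normal family take $\alpha_j=1$. Given $\mathbb X$, the error of the unconstrained MLE is centered Gaussian, and w.h.p. its variances are at most $C/n$. The claim follows.

Now assume (L), and put $\xi_j=X_j-E(X_j\mid X_{-j})$. This is a linear form in $X$ with $j$th coefficient one, and $E\xi_j^2\le EX_j^2$. By (B), its coefficient vector is bounded and $E\xi_j^2\ge1/K$.

*Step 1: the conditional mean of $\xi_j$.* We show that

$$E(\xi_j\mid Y,X_{-j})=\beta_{0j}h_j,\qquad h_j\text{ moment-bounded}. \tag{A.3}$$

For $j\notin S$ take $h_j=0$. For $j\in S$ write $\beta_0'X=a+\beta_{0j}\xi_j$, where $a$ is a linear form in $X_{-j}$ with bounded coefficient vector. Let $E_*$ integrate $\xi_j$ over its law given $X_{-j}$, holding $Y$ fixed. Put

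$$\Psi=b(a+\beta_{0j}\xi_j)-b(a),\qquad\chi=\beta_{0j}\xi_jY-\Psi+E_*\Psi.$$

Then $E_*\xi_j=E_*\chi=0$, so $E_*e^\chi\ge1$. Bayes' formula and the inequality $|e^\chi-1|\le|\chi|(1+e^\chi)$ give

$$|E(\xi_j\mid Y,X_{-j})|=\frac{|E_*\{\xi_j(e^\chi-1)\}|}{E_*e^\chi}\le E_*|\xi_j\chi|+E(|\xi_j\chi|\mid Y,X_{-j}).$$

Since $|\Psi|\le|\beta_{0j}\xi_j|\{|\dot b(a)|+|\dot b(\beta_0'X)|\}$, both terms have $L_q$ norm $O(|\beta_{0j}|)$. This proves (A.3).

*Step 2: deleting covariate $j$.* Let $\beta^j$ minimize $L$ over $\mathcal B_j=\mathcal B\cap\{\beta_j=0\}$. Its fitted means $\mu^j$ and residuals $r^j$ are measurable with respect to $\mathcal F_j=\sigma(y,\mathbb X_{-j})$. Write

$$T_j=\sum_i\xi_{ij}r_i^j=n\beta_{0j}\pi_j+N_j,$$

where

$$\pi_j=\frac1n\sum_ih_{ij}r_i^j,\qquad N_j=\sum_i(\xi_{ij}-\beta_{0j}h_{ij})r_i^j.$$

Given $\mathcal F_j$, the terms of $N_j$ are independent and centered. By Lemma 2(a) and the conditional Marcinkiewicz–Zygmund inequality, $\pi_j$ and $N_j/\sqrt n$ are moment-bounded.

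Let $\tilde\mu$ be the fitted means of the full model. Then $\tilde\mu_i-\mu_i^j=w_{ij}x_i'(\tilde\beta-\beta^j)$, where $w_{ij}$ is the average of $\ddot b$ between the two fitted linear predictors. By (A.1), $w_{ij}\le C(1+|\tilde\mu_i|+|\mu_i^j|)$. Put $H_j=\sum_iw_{ij}x_ix_i'$.

On $\mathcal E$ we have $\mathbb X_{-j}'r^j=0$, so (L) gives $\mathbb X'r^j=T_je_j$, with $e_j$ the $j$th coordinate vector. Subtracting the score equation of the full model gives $H_j(\tilde\beta-\beta^j)=T_je_j$. Hence, using (A.2),

$$\tilde\beta_j=(H_j^{-1})_{jj}T_j,\qquad 1/(H_j)_{jj}\le(H_j^{-1})_{jj}\le C/n. \tag{A.4}$$

Define $\alpha_j=n(H_j^{-1})_{jj}\pi_j$ and $\zeta_j=(H_j^{-1})_{jj}N_j$.

*Step 3: uniform upper bounds.* On $\mathcal E$, $(\tilde\beta-\beta^j)'H_j(\tilde\beta-\beta^j)\le CT_j^2/n$. The Cauchy–Schwarz inequality therefore gives

$$\big(n^{-1}\|\tilde\mu-\mu^j\|_4^4\big)^2\le C(T_j/n)^2\cdot n^{-1}\sum_iw_{ij}(\tilde\mu_i-\mu_i^j)^6.$$

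The last factor is moment-bounded, so the right side has mean at most $C(\beta_{0j}^2+1/n)$. These bounds have a bounded sum over $j$. Consequently $\max_j(\|\mu^j\|_4^4+\|r^j\|_4^4)=O_p(n)$.

By Cauchy–Schwarz and (P1), it follows that $\max_j|\pi_j|=O_p(1)$ and $\max_j(H_j)_{jj}=O_p(n)$, and that the sums $N_j$ satisfy the hypothesis of (P2). Thus $\max_j|\zeta_j|=O_p(\sqrt{\log p/n})$. In view of (A.4), it remains to prove that $\min_{j\in S}\pi_j\ge c$ w.h.p.

*Step 4: positivity.* Fix $j\in S$, and let $a,\xi$ be the values of $a,\xi_j$ at the first observation. Apply Lemma 2 with $\mathcal K=\mathcal B_j$. The function $\psi$ depends only on $x_{1,-j}$ and observations $2,\dots,n$. Holding it fixed, put $g(\theta)=E_\theta\psi(Y)$. With $Y,Y^*$ independent under $f(\cdot\,;\theta)$,

$$\dot g(\theta)=\tfrac12E_\theta[\{\psi(Y)-\psi(Y^*)\}(Y-Y^*)]\ge0.$$

Let $\mathcal H$ be the event that the hypotheses of Lemma 2(b) hold and $|a|,|\xi|\le M$. Choose $M$, independently of $j$, so large that $(-M,M)$ contains two support points of $Y$ and $E(\xi^21_{\mathcal H})\ge1/(2K)$ for large $n$.

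The function $\theta\mapsto E_\theta[(Y-Y^*)^21\{|Y|,|Y^*|\le M\}]$ is positive and continuous. So on $\mathcal H$ we have $\dot g(\theta)\ge c$ for $|\theta|\le(1+K)M$. Since $\xi$ is centered given $x_{1,-j}$ and the other observations,

$$E\pi_j=\frac{E(\xi r_1^j)}{\beta_{0j}}=E\,\frac{\xi\{g(a+\beta_{0j}\xi)-g(a)\}}{\beta_{0j}}\ge cE(\xi^21_{\mathcal H})\ge c_1>0. \tag{A.5}$$

To pass from the mean to a uniform bound, let $t=n^{-1/4}$ and $u_{ij}=h_{ij}1\{|h_{ij}|\le1/t\}$. Put $\pi_j^*=n^{-1}\sum_iu_{ij}r_i^j$. By (A.3), w.h.p. $\pi_j^*=\pi_j$ for all $j$, and $\max_j|E\pi_j^*-E\pi_j|\to0$. Define

$$F_j^*(s)=\min_{\beta\in\mathcal B_j}n^{-1}\sum_i\rho(y_i,\beta'x_i+su_{ij}),\qquad s\in\{0,t\}.$$

Then

$$t\pi_j^*-Ct^2n^{-1}\sum_i\ddot b(x_i'\beta^j)u_{ij}^2\le F_j^*(0)-F_j^*(t)\le t\pi_j^*.$$

The left inequality follows by inserting $\beta^j$ and using (A.1). The right one follows from convexity of $\rho$ and the variational inequality at $\beta^j$.

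By the left inequality and (A.5), $E\{F_j^*(0)-F_j^*(t)\}/t\ge c_1-o(1)$ uniformly over $S$. By Lemma 1 with $q=8$, these difference quotients deviate from their means by $O_p(n^{-1/8})$ uniformly. The right inequality now gives $\min_{j\in S}\pi_j\ge c_1/2$ w.h.p. ∎

### Proof of Theorem 2

For $j\notin S$ put $G_j=U_j(\beta_0)-I_{jS}I_1^{-1}U_S(\beta_0)$. This is a sum of i.i.d. centered moment-bounded variables whose variances are at least $c$. By (P1) and (P2), $\max_j|G_j|=O_p(\sqrt{n\log p})$.

**Lemma 3.** *Suppose $d^2\log p=o(n)$.*

*(a) If a random $\beta$ is supported on $S$ and $\|\beta-\beta_0\|=O_p(\sqrt{d/n})$, then*

$$U(\beta)=U(\beta_0)-nI(\beta-\beta_0)+e,\qquad\|e_S\|+\|e\|_\infty=o_p(\sqrt n).$$

*(b) If $v\in\mathbb R^d$ is random with $\|v\|=O_p(\sqrt n)$, then w.h.p. the equation $U_S(\beta)=v$ has a unique solution $\beta(v)$ supported on $S$. Moreover,*

$$\|\beta(v)_S-\beta_{0S}-(nI_1)^{-1}\{U_S(\beta_0)-v\}\|=o_p(n^{-1/2}), \tag{A.6}$$

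$$\max_{j\notin S}|U_j\{\beta(v)\}-G_j-I_{jS}I_1^{-1}v|=o_p(\sqrt n). \tag{A.7}$$

*Proof.* Put $W=\operatorname{diag}\{\ddot b(\beta_0'x_i)\}$. For independent centered symmetric $d\times d$ matrices $A_i$, Tropp (2016) proves

$$E\Big\|\sum_iA_i\Big\|\le C\Big\{\log(2d)\Big\|\sum_iEA_i^2\Big\|\Big\}^{1/2}+C\log(2d)\big(E\max_i\|A_i\|^2\big)^{1/2}.$$

Apply this to the centered versions of $W_{ii}^kx_{iS}x_{iS}'$, for $k=1,2$. Here $\|\sum_i EA_i^2\|\le Cnd$. Since $\|A_i\|/d$ is moment-bounded, $(E\max_i\|A_i\|^2)^{1/2}\le Cdn^{1/8}$. Hence

$$\|\mathbb X_S'W\mathbb X_S-nI_1\|=O_p(\sqrt{nd\log p}),\qquad\|W\mathbb X_S\|=O_p(\sqrt n).$$

By (P1) and (P2), $\max_j\|W\mathbb Xe_j\|=O_p(\sqrt n)$, and the entries of $\mathbb X'W\mathbb X-nI$ are uniformly $O_p(\sqrt{n\log p})$. Replacing the Hessian by $nI$ therefore costs $O_p(d\sqrt{\log p})=o_p(\sqrt n)$ in both norms of (a).

Next fix a unit $u\in\mathbb R^d$. A union bound over $k$-subsets shows that the $k$th largest value of $(u'x_{iS})^2$ exceeds $K\{\log(2en/k)+1+\sqrt n/k\}$ with probability at most $e^{-k-\sqrt n}$. Thus $\|\mathbb X_Su\|_4^4\le Cn$ except with probability $e^{-\sqrt n}$. As $d=o(\sqrt n)$, a $1/2$-net of size $5^d$ makes this bound uniform in $u$ w.h.p.

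It follows that $\|\mathbb X(\beta-\beta_0)\|_4^2=O_p(d/\sqrt n)=o_p(1)$. By (A), the Taylor remainder of $u'U(\beta)$ is then w.h.p. at most $C\|W\mathbb Xu\|\,\|\mathbb X(\beta-\beta_0)\|_4^2$. This is $O_p(d)$ uniformly over coordinate vectors $u$ and unit vectors $u$ supported on $S$, which proves (a).

For (b), minimize $L(\beta)+v'\beta_S$ over the vectors of $\mathcal B$ supported on $S$. By (a), the gradient at $\beta_{0S}+(nI_1)^{-1}\{U_S(\beta_0)-v\}$ has norm $o_p(\sqrt n)$. By (A.2), the minimizer lies within $o_p(n^{-1/2})$ of this point, so w.h.p. it is interior and solves $U_S(\beta)=v$. Uniqueness follows from strict convexity. Applying (a) again gives (A.7). ∎

Suppose now that

$$B_n\log p=o(n),\qquad\lambda\|\tilde\tau\|=O_p(\sqrt n). \tag{A.8}$$

Lemma 3 applies because $d^2\le\|\beta_0\|^2B_n$. By (A.6) and (P2),

$$\|\beta(\lambda\tilde\tau)-\beta_0\|_\infty=O_p(\sqrt{\log p/n})=o_p\big(\min_{j\in S}|\beta_{0j}|\big).$$

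Thus w.h.p. $\beta(\lambda\tilde\tau)$ has the signs of $\beta_0$ and solves (2) restricted to $S$. The objective in (2) is strictly convex on $\mathcal E$. Its optimality conditions show that w.h.p.

$$\hat S=S\iff\hat\beta=\beta(\lambda\tilde\tau)\iff\Lambda_n:=\max_{j\notin S}|\tilde\beta_jU_j\{\beta(\lambda\tilde\tau)\}|\le\lambda. \tag{A.9}$$

We give two bounds on $\Lambda_n$. First, (A.7) implies

$$\Lambda_n=\|\tilde\beta_{S^c}\|_\infty\,O_p(\sqrt{n\log p}). \tag{A.10}$$

Second, reset to zero the entries of $\bar\beta$ of size at most $2n^{-1/5}$. Then w.h.p., for all $j$,

$$|\bar\beta_j|\le2|\tilde\beta_j|,\qquad|\tilde\beta_j-\bar\beta_j|\le3n^{-1/5}. \tag{A.11}$$

Since $\bar\beta$ is nonrandom, $E\sum_{j\notin S}\bar\beta_j^4G_j^4\le Cn^2\|\bar\beta_{S^c}\|_4^4$. Together with (A.7) and (A.11), this gives

$$\Lambda_n=O_p\big(\sqrt n\,\|\bar\beta_{S^c}\|_4+n^{1/3}\big). \tag{A.12}$$

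Under the hypotheses of Theorem 2, $a_n^2B_n=o(n)$. Hence $B_n\log p=o(n)$ and $\sqrt n\min_{j\in S}|\beta_{0j}|/a_n\to\infty$. The relevant part of Theorem 1 gives $\max_{j\in S}|\beta_{0j}/\tilde\beta_j|=O_p(1)$. So $\|\tilde\tau\|^2=O_p(B_n)$, and (A.8) holds.

In the first case of the definition of $a_n$, (A.10) gives $\Lambda_n=O_p(\log p)$. In the second case it gives $O_p(\sqrt{p\log p})$. In that case (A.12) also gives $O_p(\sqrt p+n^{1/3})$, because $\|\bar\beta_{S^c}\|_4\le2\|\tilde\beta-\beta_0\|$ w.h.p.

Thus $\Lambda_n=O_p(a_n)=o_p(\lambda)$, and (A.9) proves (i). The remaining assertions follow from (A.6), applied with $v=\lambda\tilde\tau$ and $v=0$, and from Lyapunov's central limit theorem. ∎

### Proof of Theorem 3

**Part (i).** Here $d$ is bounded, so (b) implies (c).

If (a) holds, (A.11) gives $\|\bar\beta_{S^c}\|_\infty\to0$ and $\|\bar\beta\|\le2R_0$, so $\|\bar\beta_{S^c}\|_4\to0$. Choose $\lambda=o(\sqrt n)$ of larger order than the rate in (A.12). Then (A.8) holds, and (A.9) and (A.6) give (b).

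Assume (c). W.h.p. the optimality conditions give $\lambda\|\tilde\tau\|=\|U_S(\hat\beta)\|$, which is $O_p(\sqrt n)$ by Lemma 3(a). So (A.8) holds. Also $\lambda=O(\sqrt n)$, because $\|\tilde\tau\|\ge1/R_0$ w.h.p.

Since $\|\tilde\tau\|=O_p(1)$, (A.11) forces $\liminf\min_{j\in S}|\bar\beta_j|>0$. Hence $\|\tilde\tau\|$ is w.h.p. below a fixed constant.

If (a) failed, there would be a subsequence and nonrandom indices $j_n\notin S$ with $|\bar\beta_{j_n}|$ bounded away from zero. Then (A.9) and (A.7) would bound $|G_{j_n}|/\sqrt n$ w.h.p. by a fixed constant. This contradicts the central limit theorem for $G_{j_n}$.

**Part (ii).** Design (4) satisfies (B) with $K$ independent of $p$. By Proposition 1(i), (C) holds for small $\kappa$, and none of the constants below depends on $\kappa$.

The likelihood separates over the two groups. The group $D=0$ is a one-parameter model that determines $\tilde\beta_1$. Hence $\tilde\beta_1\to_p\theta_0$, and the assumptions of (i) hold.

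The group $D=1$ has intercept $\tilde\beta_1+\tilde\beta_2$ and slope $w=(\tilde\beta_3,\dots,\tilde\beta_p)'$ on $z_i=(x_{i3},\dots,x_{ip})'$. Write $\langle\cdot\rangle$ for averages over this group, whose size is $n_1=n/2+o_p(n)$. Put $\Delta_i=x_i'(\tilde\beta-\beta_0)$.

The unconstrained slope depends only on the responses and the centered vectors $z_i-\langle z\rangle$. Given the groups, these are independent of $\langle z\rangle$, whose entries are independent $N(0,1/n_1)$. As $\|w\|\le R_0$ w.h.p., we get $w'\langle z\rangle=o_p(1)$. Therefore

$$\langle\Delta\rangle=\tilde\beta_2+o_p(1). \tag{A.13}$$

Let $\beta^-$ minimize $L^-$ over $\mathcal B$. On $\mathcal E$, strong convexity gives

$$\|\tilde\beta-\beta^-\|\le C\|x_1\|\,|y_1-\tilde\mu_1|/n,\qquad\|\beta^--\beta_0\|\le C\|\nabla L^-(\beta_0)\|/n.$$

The second bound needs only (A.2) for $L^-$, an event independent of $x_1$. Since $\|x_1\|^2/p$ is moment-bounded, (B) and (P1) yield $E(\Delta_1^41_{\mathcal E})\le C(p/n)^2$. By symmetry and Hölder's inequality, the variable $Q=n^{-1}\sum_i|\Delta_i|^3(1+\tilde\mu_i^2)$ satisfies

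$$E(Q1_{\mathcal E})\le C(p/n)^{3/2}. \tag{A.14}$$

Put $\mu_0=\dot b(\theta_0)$. The score equations for $w$ read $\langle z(y-\mu_0)\rangle=\langle z(\tilde\mu-\mu_0)\rangle$. Given the groups and responses, the left side is Gaussian, and its squared norm is at least $c\kappa$ w.h.p. The right side has squared norm at most $C\langle(\tilde\mu-\mu_0)^2\rangle$ w.h.p. Separating $|\Delta_i|\le1$ from $|\Delta_i|>1$ bounds this by $C\langle\Delta^2\rangle+CQ$. So $\langle\Delta^2\rangle\ge c\kappa-CQ$ w.h.p.

The score equation for $\beta_2$ gives $\langle\tilde\mu-\mu_0\rangle=o_p(1)$. Taylor expansion, with the same separation, gives

$$\big|\ddot b(\theta_0)\langle\Delta\rangle+\tfrac12b^{(3)}(\theta_0)\langle\Delta^2\rangle\big|\le CQ+o_p(1).$$

With (A.13), this yields $|\tilde\beta_2|\ge c\kappa-CQ-o_p(1)$. By (A.14) and Markov's inequality, $\liminf P(|\tilde\beta_2|\ge c\kappa/2)\ge1/2$ for all sufficiently small $\kappa>0$. Thus (a) fails, and by (i) so do (b) and (c). ∎

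### Proof of Theorem 4

Write $\mathbb X_{S^c}=\mathbb X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}+\mathbb Z\Omega^{1/2}$, where $\mathbb Z$ is an $n\times m$ standard Gaussian matrix independent of $(y,\mathbb X_S)$. Let $\mu^o$ and $r$ be the fitted means and residuals of $\beta^o$. Put

$$w=\Omega^{1/2}\tilde\beta_{S^c},\qquad s=\mathbb Z'r.$$

On $\mathcal E$ we have $U_{S^c}(\beta^o)=\Omega^{1/2}s$, $m\nu=w's$ and $m\omega=\|w\|\|s\|$.

*Step 1: the order of $\lambda^*$.* By the proof of Lemma 3, $r$ is within $O_p(\sqrt d)$ of the residual vector at $\beta_0$. Thus w.h.p. $\|r\|^2/n$ and $\|s\|^2/(nm)$ lie in $[c,C]$. Theorem 1(i) then gives $\omega=O_p(1)$.

Let $\Delta=\mathbb X(\tilde\beta-\beta^o)$, and write $\tilde\mu_i-\mu_i^o=q_i\Delta_i$ with $q_i$ an average of $\ddot b$. By (A.1) and Lemma 2(a), $\|q\|=O_p(\sqrt n)$. The score equations give $w's=\sum_iq_i\Delta_i^2$ and $s=\mathbb Z'(\tilde\mu-\mu^o)$. Hence

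$$\|s\|^4=\Big\{\sum_i(\mathbb Zs)_iq_i\Delta_i\Big\}^2\le\|q\|\,\|\mathbb Zs\|_4^2\,m\nu.$$

Since $(\mathbb Zs)_i=\|z_i\|^2r_i+z_i'\sum_{k\ne i}z_kr_k$, with $z_i$ the rows of $\mathbb Z$,

$$E(\|\mathbb Zs\|_4^4\mid r)\le C(m^4\|r\|_4^4+nm^2\|r\|^4)=O_p(m^2n^3).$$

It follows that $1/\nu=O_p(1)$ and, w.h.p., $0<\nu\le\omega$.

Put $k_j=\nu+\omega\sqrt{v_j}$, which lies in $[\omega,C\omega]$, and $\ell_j=\lambda^*/k_j$. Equation (5) gives

$$\omega\log m\le\lambda^*\le C\omega\log m,\qquad c_2\log m\le\ell_j\le C\log m,\qquad\sum_je^{-\ell_j}=1.$$

This proves the first assertion of (i).

*Step 2: a Gaussian representation.* For the unconstrained MLE, rotating the rows of $\mathbb Z$ preserves existence and rotates $w$ and $s$ together. Condition on $(\|w\|,\|s\|,w's)$ and put $\varrho=\nu/\omega$. The directions of $w$ and $s$ then have the law of $o_1$ and $\varrho o_1+\sqrt{1-\varrho^2}\,o_2$. Here $o_1,o_2$ are obtained by the Gram–Schmidt process from independent standard Gaussian vectors $g_1,g_2\in\mathbb R^m$.

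Each $\sqrt m\,o_k-g_k$ is a combination of $g_1$ and $g_2$ with coefficients $O_p(m^{-1/2})$. Also $\|\Omega^{\pm1/2}g_k\|_\infty=O_p(\sqrt{\log m})$. So, uniformly in $j\notin S$,

$$\tilde\beta_jU_j(\beta^o)=\omega\sqrt{v_j}\,A_jA_j^*+o_p(1),$$

where $A_j$ and $A_j^*$ are the standardized $j$th entries of $\Omega^{-1/2}g_1$ and $\Omega^{1/2}(\varrho g_1+\sqrt{1-\varrho^2}\,g_2)$. Their correlation is $\varrho/\sqrt{v_j}\ge0$. Standardizing their sum and difference gives

$$\omega\sqrt{v_j}\,A_jA_j^*=\tfrac12(k_jP_j^2-k_j^*Q_j^2),\qquad k_j^*=\omega\sqrt{v_j}-\nu\in[0,k_j].$$

For each $j$, $P_j$ and $Q_j$ are independent standard normal variables. The covariance matrix of $(P_j)$ has bounded operator norm.

*Step 3: the maximum.* Fix $0<\epsilon<1/2$. The probability that $\frac12|k_jP_j^2-k_j^*Q_j^2|>(1+\epsilon)\lambda^*$ for some $j$ is at most $4\sum_je^{-(1+\epsilon)\ell_j}\le4m^{-c_2\epsilon}$.

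For the lower bound, let $\mathcal A_j=\{t_j\le P_j\le t_j+1\}$, where $t_j=\{2(1-\epsilon)\ell_j\}^{1/2}$. Then $\sum_jP(\mathcal A_j)\ge cm^{c_2\epsilon}/\sqrt{\log m}$.

Join two indices if the absolute correlation of their $P_j$ exceeds $m^{-c_2\epsilon/4}$. Degrees in this graph are at most $Cm^{c_2\epsilon/2}$. Greedy coloring therefore gives a set $J$ with no edges for which $\sum_{j\in J}P(\mathcal A_j)\to\infty$.

For distinct indices in $J$, the joint density on the relevant box is $1+o(1)$ times the product of the marginals, uniformly. By Chebyshev's inequality, the number of events $\mathcal A_j$, $j\in J$, that occur is $1+o_p(1)$ times its mean. The expected number for which also $Q_j^2>2\epsilon\ell_j$ is a vanishing fraction of that mean. So w.h.p. some $j$ has $\frac12(k_jP_j^2-k_j^*Q_j^2)\ge(1-2\epsilon)\lambda^*$.

These bounds are uniform in the conditioning. Hence

$$\max_{j\notin S}|\tilde\beta_jU_j(\beta^o)|=\{1+o_p(1)\}\lambda^*. \tag{A.15}$$

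*Step 4: conclusion.* Under the hypotheses of (i), Theorem 1(ii) gives (A.8). By (A.7), $\Lambda_n$ differs from the left side of (A.15) by $O_p(\sqrt{\log p})=o_p(\lambda^*)$. Now (A.9) proves (i).

Sufficiency in (ii) follows from Theorem 2. Conversely, suppose (3) holds. Lemma 3(a) gives

$$\|U_S(\hat\beta)\|+\|U(\hat\beta)-U(\beta^o)\|_\infty=o_p(\sqrt n).$$

The optimality conditions off $S$, with (A.15), give $\lambda\ge\{1-o_p(1)\}\lambda^*$, so $\log p=O(\lambda)$. Those on $S$ give $\lambda\|\tilde\tau\|=o_p(\sqrt n)$. Thus $\sum_{j\in S}\tilde\beta_j^{-2}=o_p(n/\log^2p)$.

In particular $\max_j|\zeta_j|=o_p(\min_{j\in S}|\tilde\beta_j|)$, so w.h.p. $|\tilde\beta_j|\le2\alpha_j|\beta_{0j}|$ for all $j\in S$. Therefore $B_n\le4(\max_{j\in S}\alpha_j^2)\|\tilde\tau\|^2=o_p(n/\log^2p)$. As $B_n$ is nonrandom, (ii) follows. ∎

## Appendix B: *Proof of Proposition 1*

It suffices to find $c,\delta>0$ such that w.h.p.

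$$\#\{i:\Gamma(y_i,u'x_i)\ge c\}\ge2\delta n\quad\text{for every unit vector }u. \tag{B.1}$$

Since $\Gamma(y,\theta)\le|\theta|$, (B.1) gives the eigenvalue bound in (C) with $c_0=\delta c^2$.

For boundedness, put $\varphi(y,t)=\inf\{\rho(y,\theta):\Gamma(y,\theta)\ge t\}$. This increases to infinity with $t$, because $\dot b(\theta)\to y_\pm$ as $\theta\to\pm\infty$. For $|\theta|\le T$, the density $f(\cdot\,;\theta)$ is dominated by a multiple of $f(\cdot\,;T)+f(\cdot\,;-T)$, and $\beta_0'X$ is uniformly tight. So for any $M$ there is $t$ with $P\{\varphi(Y,t)<M\}\le\delta/2$ for all $n$.

By (B.1), w.h.p. $L\ge\delta Mn$ on the sphere of radius $t/c$. For large $M$ this exceeds $L(0)$ w.h.p. By convexity, the MLE then exists and lies inside the sphere.

**Part (i).** By the Paley–Zygmund inequality, $P(|u'X|\ge c,\ |\beta_0'X|\le T)\ge c$ for suitable $c$ and $T$. For $|\theta|\le T$, both $P_\theta(Y<y_+)$ and $P_\theta(Y>y_-)$ are bounded away from zero. Hence $P\{\Gamma(Y,u'X)\ge c\}\ge4\delta$ for some $\delta>0$ and all unit $u$.

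These events form a class of VC dimension $O(p)$. Their empirical frequencies are therefore uniformly within $C\sqrt{p/n}+o_p(1)$ of their probabilities (Vershynin, 2018, Section 8.3, and the bounded differences inequality). A small $\kappa_0$ gives (B.1).

**Part (ii).** Whitening and rotating changes only the constant $c$ in (B.1). We may thus take $\mathbb X=(z,\mathbb Z)$ standard Gaussian, with $\mathbb Z$ independent of $(z,y)$. For an index set $J$, put

$$\Phi_J=\min_{a^2+\|w\|^2=1}\|\Gamma(y,az+\mathbb Zw)_J\|,$$

$$\phi_J=\min_{a^2+s^2=1,\ s\ge0}\{\|\Gamma(y,az+sg)_J\|-s\|h\|\}.$$

Here $\Gamma$ acts coordinatewise, and $g\in\mathbb R^n$ and $h\in\mathbb R^{p-1}$ are independent standard Gaussian vectors. The norm $\|\Gamma(y,\cdot)_J\|$ is the distance to a closed convex cone. It is therefore the maximum of the linear forms $v'(\cdot)$ over $v$ in the polar cone with $\|v\|\le1$.

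Gordon's inequality, in the form given by Thrampoulidis, Oymak and Hassibi (2015), states that for compact index sets and continuous $\psi$,

$$P\big(\min_w\max_v\{v'\mathbb Zw+\psi(w,v)\}<x\big)\le2P\big(\min_w\max_v\{\|w\|g'v+\|v\|h'w+\psi(w,v)\}\le x\big).$$

Applying it to each sign of $a$ gives $P(\Phi_J<x\mid z,y)\le4P(\phi_J\le x\mid z,y)$.

By the uniform law of large numbers on the half circle, $\phi_{\{1,\dots,n\}}/\sqrt n$ converges in probability to the minimum of

$$\{E\,\Gamma(Y,aZ+sG)^2\}^{1/2}-s\sqrt\kappa.$$

This continuous function is at least $s(\sqrt{\kappa^*}-\sqrt\kappa)$ for $s>0$, and it is positive at $s=0$. Denote its minimum by $3c>0$.

Deleting $\lceil2\delta n\rceil$ indices lowers $\phi$ by at most $(3\delta n)^{1/4}(\|z\|_4+\|g\|_4)$. So for small $\delta$, w.h.p. all $\phi_J$ with $|J|=n-\lceil2\delta n\rceil$ exceed $2c\sqrt n$. Consequently, w.h.p. every corresponding $\Phi_J$ has conditional median at least $2c\sqrt n$.

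Each $\Phi_J$ is 1-Lipschitz in $\mathbb Z$. Gaussian concentration then gives $P(\Phi_J<c\sqrt n\mid z,y)\le e^{-c^2n/2}$. For small $\delta$ there are at most $e^{c^2n/4}$ such sets $J$, so w.h.p. all $\Phi_J\ge c\sqrt n$.

Finally, for any unit $u$, delete the $\lceil2\delta n\rceil$ largest values of $\Gamma(y_i,u'x_i)$. Some remaining value is at least $c$, and hence so are all the deleted ones. This proves (B.1). ∎
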